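# A Short Proof of the SLowcal-SGD Guarantee, in Corrected Form

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the convergence theorem of Dahan and Levy for SLowcal-SGD, a local update method for heterogeneous stochastic convex optimization. The theorem is false as published: its proof loses a factor of $K$, the number of local steps, and its bound fails on convex quadratics for every choice of learning rate. We prove the corrected theorem in about one page, by solving two linear inequalities in two scalar unknowns. The correction alters two terms of the rate. Matching lower bounds show that both alterations are necessary under the original assumptions.

## 1 Introduction

In federated learning, $M$ machines with different data distributions minimize a joint objective. They communicate in $R$ rounds, and each computes $K$ stochastic gradients per round. Minibatch-SGD evaluates all the gradients of a round at one point. Local-SGD takes a step after each gradient, which lets the machines drift apart.

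SLowcal-SGD [Dahan and Levy, 2024] limits this drift by querying gradients at weighted averages of the iterates. Theorem 2 of that paper asserts an expected excess loss of order

$$
LB_0^2\Big(\frac1{KR}+\frac1{R^2}+\frac1{K^{1/3}R^{4/3}}\Big)+\frac{\sigma B_0}{\sqrt{MKR}}+\frac{L^{1/2}(\sigma^{1/2}+G_*^{1/2})B_0^{3/2}}{K^{1/4}R}. \tag{1}
$$

Here $L$ is the smoothness, $B_0$ the initial distance to the optimum, $\sigma$ the noise level, and $G_*$ the dissimilarity between machines.

**Bound (1) cannot be proved as stated, because it is false** (Theorem 2 below). We prove (1) with the factor $K^{1/3}$ deleted, and with the factor $K^{1/4}$ kept for $\sigma$ but deleted for $G_*$ (Theorem 1). The algorithm, its output and the other terms are unchanged. The original argument gives this same rate once it is repaired, and both altered terms are tight (Theorem 3). Theorem 1 also yields (1) verbatim when the squared dissimilarity is $K$ times smaller than originally assumed, and in particular for homogeneous data.

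**Table 1.** Rates for $L=B_0=1$, omitting the common term $\sigma/\sqrt{MKR}$. $R_{\min}$ is the order of the number of rounds from which that term dominates, for $\sigma=1$.

| Result | Rate | $R_{\min}$ |
|---|---|---|
| Minibatch-SGD [Dekel et al., 2012] | $\frac1R$ | $MK$ |
| SLowcal-SGD as published (false) | $\frac1{KR}+\frac1{R^2}+\frac1{K^{1/3}R^{4/3}}+\frac{\sigma^{1/2}+G_*^{1/2}}{K^{1/4}R}$ | $(1+G_*)MK^{1/2}$ |
| SLowcal-SGD, Theorem 1 | $\frac1{KR}+\frac1{R^{4/3}}+\frac{\sigma^{1/2}}{K^{1/4}R}+\frac{G_*^{1/2}}R$ | $MK^{1/2}+(MK)^{3/5}+G_*MK$ |
| Lower bound, Theorem 3 ($K\ge2$, $G_*\le1$, $\eta\le K^{-2}$) | $\frac1{R^{4/3}}+\frac{G_*^{1/2}}R$ | $(MK)^{3/5}+G_*MK$ |

The original proof uses an online-to-batch theorem and fourteen lemmas. It estimates regret, distance to the optimum, gradient norms and pairwise distances between machines separately, and it closes three self-bounding recursions. We track only the largest value of a potential and the largest weighted drift. In root-mean-square norm, each is bounded by an affine function of the two, and one substitution ends the proof.

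**Related Work.** We know of no other proof of the theorem and no earlier correction. The closest analysis is that of Eisen et al. [2025], which follows the original route for a decentralized variant under uniformly bounded dissimilarity.

Our ingredients have precedents. The potential is the usual one for heavy-ball and iterate-averaging methods; see Sebbouh et al. [2021]. Its one-step inequality is the one behind the anytime conversion of Cutkosky [2019]. Schmidt et al. [2011] showed that weighted gradient errors add linearly to the initial distance in accelerated methods. Following the average over machines is standard [Stich, 2019], and so is coupling the drift to the optimization error [Koloskova et al., 2020; Patel et al., 2026]. Our quadratic example adapts the Local-SGD examples of Karimireddy et al. [2020] and Woodworth et al. [2020].

## 2 Setting: Parallel Stochastic Optimization

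The objective is $f=\frac1M\sum_if_i$ on $\mathbb R^d$, with a global minimizer $w^*$. Machine $i$ obtains unbiased estimates of $\nabla f_i$ from fresh samples, independently across machines and steps.

**Assumptions.** The function $f$ is convex, each $\nabla f_i$ is $L$-Lipschitz, and each estimate has variance at most $\sigma^2$. Dahan and Levy express dissimilarity through

$$
\frac1M\sum_i\|\nabla f_i(w^*)\|^2\le G_*^2/2, \tag{2}
$$

$$
\frac1M\sum_i\|\nabla f_i(x)\|^2\le G_*^2+4L\big(f(x)-f(w^*)\big)\qquad\forall x. \tag{3}
$$

Their proof uses (3), which they derive from (2). The derivation is valid when each $f_i$ is convex, but not in general, as $f_\pm(x)=\pm Lx^2/2$ shows. We therefore count (3) among the original assumptions. A remark in Section 3.3 covers (2) alone.

For the upper bound we need only that, for some $G,\beta\ge0$,

$$
\frac1M\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le G^2+4\beta L\big(f(x)-f(w^*)\big)\qquad\forall x. \tag{4}
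$$

Condition (3) implies (4) with $G=G_*$ and $\beta=1$.

**Notation.** Let $T=KR$, $N=T+1$ and $B_0=\|w_0-w^*\|>0$. The weights are $\alpha_t=t+1$, with sums $A_t=\alpha_0+\dots+\alpha_t$ and $A_{-1}=0$. Thus $\alpha_t^2\le2A_t$. For a step $t$, we write $t_0=K\lfloor t/K\rfloor$ for the start of its round.

## 3 Our Approach

### 3.1 SLowcal-SGD

All machines start from $w_0^i=x_0^i=w_0$. At step $t$, machine $i$ computes an estimate $g_t^i$ of $\nabla f_i(x_t^i)$ and sets

$$
w_{t+1}^i=w_t^i-\eta\alpha_tg_t^i,\qquad A_{t+1}x_{t+1}^i=A_tx_t^i+\alpha_{t+1}w_{t+1}^i. \tag{5}
$$

Whenever $t+1$ is a multiple of $K$, both vectors are then replaced by their averages over machines.

A symbol without its superscript denotes the average over machines. The output is $x_T$, and we put $\Delta_t=f(x_t)-f(w^*)$. For the analysis we also run step $t=T$, which does not affect the output.

The averages obey (5) at all times. Within a round, the deviations from the averages obey (5) too, starting from zero. Unrolling both recursions gives

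$$
x_t=x_0-\sum_{s<t}c_{s,t}\,g_s,\qquad x_t^i-x_t=-\sum_{t_0\le s<t}c_{s,t}\,(g_s^i-g_s),\qquad c_{s,t}:=\eta\alpha_s\frac{A_t-A_s}{A_t}. \tag{6}
$$

Since $A_t-A_s\le(t-s)\alpha_t$ and $\alpha_t^2\le 2A_t$,

$$
0\le\alpha_tc_{s,t}\le2\eta(t-s)\alpha_s. \tag{7}
$$

### 3.2 Guarantees & Intuition

In the minima below, an entry with a zero denominator is omitted.

**Theorem 1.** *Assume convexity, smoothness and bounded variance as in Section 2, together with (4). Let $S=G+\sigma/\sqrt K$. For every*

$$
0<\eta\le\eta_0:=\min\Big\{\frac1{32LN},\ \frac1{4LK^2},\ \frac1{11L(\beta K^4N^2)^{1/3}}\Big\},
$$

*SLowcal-SGD satisfies*

$$
\mathbb E\Delta_T\le\frac4{\eta N^2}\Big(B_0+\frac{\eta\sigma N^{3/2}}{\sqrt M}+4\eta^2LK^2N^2S\Big)^2. \tag{8}
$$

*In particular, $\eta=\min\big\{\eta_0,\ \frac{B_0\sqrt M}{\sigma N^{3/2}},\ \frac{B_0^{1/2}}{KN(LS)^{1/2}}\big\}$ gives*

$$
\mathbb E\Delta_T=O\left(LB_0^2\Big(\frac1{KR}+\frac1{R^2}+\frac{\beta^{1/3}}{R^{4/3}}\Big)+\frac{\sigma B_0}{\sqrt{MKR}}+\frac{L^{1/2}B_0^{3/2}}R\Big(\frac{\sigma^{1/2}}{K^{1/4}}+G^{1/2}\Big)\right). \tag{9}
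$$

The corrected form of (1) is the case $(G,\beta)=(G_*,1)$.

The case $(G,\beta)=(G_*/\sqrt K,\,1/K)$ is exactly (1). In that case the published learning rate,

$$
\min\Big\{\frac1{48LN},\ \frac1{10LK^2},\ \frac1{40LKN^{2/3}},\ \frac{B_0\sqrt M}{\sigma T^{3/2}},\ \frac{B_0^{1/2}}{L^{1/2}K^{7/4}R(\sigma^{1/2}+G_*^{1/2})}\Big\},
$$

is at most $\eta_0$ and within a constant factor of ours, so (8) gives (1) for it as well.

**Intuition.** By (7), one gradient moves a query point of the same round by at most $2\eta K$ times its norm. Over a round, the noise terms add in squares and cause a drift of order $\eta K^{3/2}\sigma$. Systematic differences between machines add linearly and cause a drift of order $\eta K^2G$. This is why $S$ discounts $\sigma$ but not $G$.

### 3.3 Proof of Theorem 1

For random vectors $Y^i$ indexed by machine, let $\|Y^i\|_{\rm rms}=(\mathbb E\frac1M\sum_i\|Y^i\|^2)^{1/2}$. This is a norm, and neither averaging over machines nor subtracting that average increases it. With $x_{-1}=x_0$, define

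$$
p_t=\Big(\mathbb E\big[\|w_t-w^*\|^2+2\eta A_{t-1}\Delta_{t-1}\big]\Big)^{1/2},\qquad P=\max_{t\le N}p_t,\qquad D=\max_{t\le T}\alpha_t\|x_t^i-x_t\|_{\rm rms}.
$$

These are finite, because the gradients are Lipschitz and the noise has finite variance. Also $p_0=B_0$.

Write $g_t^i=\nabla f_i(x_t)+b_t^i+\xi_t^i$, where $b_t^i=\nabla f_i(x_t^i)-\nabla f_i(x_t)$ is the bias and $\xi_t^i$ is the sampling noise. Given the past, the $\xi_t^i$ are independent and centered, so $\mathbb E\|\xi_t\|^2\le\sigma^2/M$. For $t\le T$, the definitions and smoothness give

$$
\alpha_t\le N,\qquad\alpha_t^2\,\mathbb E\Delta_t\le P^2/\eta,\qquad\alpha_t\|b_t^i\|_{\rm rms}\le LD. \tag{10}
$$

**Bounding $P$.** By (5), $\alpha_t(w_t-w^*)=\alpha_t(x_t-w^*)+A_{t-1}(x_t-x_{t-1})$. Convexity therefore gives

$$
\alpha_t\nabla f(x_t)\cdot(w_t-w^*)\ \ge\ \alpha_t\Delta_t+A_{t-1}(\Delta_t-\Delta_{t-1})\ =\ A_t\Delta_t-A_{t-1}\Delta_{t-1}.
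$$

Moreover $\|\nabla f(x_t)\|^2\le2L\Delta_t$, since a gradient step of size $1/L$ lowers $f$ by at least $\|\nabla f(x_t)\|^2/(2L)$. Consider the step without its bias, $\tilde w=w_t-\eta\alpha_t(\nabla f(x_t)+\xi_t)$. Expanding the square and using these two facts with (10),

$$
\mathbb E\big[\|\tilde w-w^*\|^2+2\eta A_t\Delta_t\big]\le p_t^2+a,\qquad a:=2\eta LP^2+\eta^2N^2\sigma^2/M.
$$

Now $w_{t+1}=\tilde w-\eta\alpha_tb_t$, and $p_{t+1}$ is the rms norm of the vector $(w_{t+1}-w^*,\sqrt{2\eta A_t\Delta_t})\in\mathbb R^{d+1}$. The triangle inequality gives

$$
p_{t+1}\le\sqrt{p_t^2+a}+\eta LD.
$$

The map $p\mapsto\sqrt{p^2+a}$ is increasing and 1-Lipschitz on $[0,\infty)$, so $p_t\le\sqrt{B_0^2+ta}+t\eta LD$ by induction. Hence

$$
P\le B_0+\frac{\eta\sigma N^{3/2}}{\sqrt M}+\sqrt{2\eta LN}\,P+\eta LN\,D. \tag{11}
$$

**Bounding $D$.** In the second sum of (6), split

$$
g_s^i-g_s=\big(\nabla f_i(x_s)-\nabla f(x_s)\big)+(b_s^i-b_s)+(\xi_s^i-\xi_s).
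$$

After multiplication by $\alpha_s$, the three parts have rms norms at most $NG+2\sqrt{\beta L/\eta}\,P$, $LD$ and $N\sigma$ respectively, by (4) and (10). The sum has at most $K$ terms, and $\alpha_tc_{s,t}\le2\eta K\alpha_s$ by (7). The first two parts thus accumulate a factor of at most $K$. The noise parts are orthogonal for distinct $s$, so they accumulate at most $\sqrt K$. Therefore

$$
D\le2\eta K^2\Big(NS+2\sqrt{\beta L/\eta}\,P+LD\Big). \tag{12}
$$

**Combining the bounds.** Since $2\eta LK^2\le\frac12$, (12) gives $D\le4\eta K^2(NS+2\sqrt{\beta L/\eta}\,P)$. Substituting in (11),

$$
P\le B_0+\frac{\eta\sigma N^{3/2}}{\sqrt M}+4\eta^2LK^2N^2S+\Big(\sqrt{2\eta LN}+8\sqrt\beta\,(\eta L)^{3/2}K^2N\Big)P.
$$

For $\eta\le\eta_0$ the last bracket is at most $\frac14+8\cdot11^{-3/2}<\frac12$. So $P$ is at most twice the sum of the first three terms. By (10), $\mathbb E\Delta_T\le P^2/(\eta N^2)$, which proves (8).

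For the tuned $\eta$, the bracket in (8) is at most $6B_0$, so $\mathbb E\Delta_T\le144B_0^2/(\eta N^2)$. Bounding $1/\eta$ by the sum of the reciprocals of its five entries, and using $N\ge KR$, gives (9). ∎

**Remark (assuming only (2)).** If the $f_i$ are nonconvex and (3) is unavailable, smoothness still gives $\|\nabla f_i(x_s)-\nabla f(x_s)\|_{\rm rms}\le G_*+LP$, because $x_s$ is a convex combination of $w_0,\dots,w_s$. Then (12) holds with $G=G_*$ and with $NLP$ in place of $2\sqrt{\beta L/\eta}\,P$. Replacing the third entry of $\eta_0$ by $1/(4LKN)$ yields (9) with $1/R$ in place of $\beta^{1/3}/R^{4/3}$.

## 4 The Necessity of the Correction

Nothing in this section is used in the proof of Theorem 1.

**The lost factor.** The proof of Lemma 5 of Dahan and Levy (their Appendix J) sums a quantity $H_t$ over the $K$ steps of a round. Each $H_t$ already contains the sum $\sum_{\tau=t_0+1}^t\alpha_\tau^2(G_*^2+4L\Delta_\tau)$. The display preceding their Lemma 13 counts each of these summands once, although it occurs up to $K$ times. The first term of their Lemma 5 should accordingly have $K^4$ in place of $K^3$.

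No other argument can recover this factor. Below, $c>0$ is an absolute constant, and $K\ge2$, $R\ge1$ and $L,B_0>0$ are arbitrary. Each instance has two machines and exact gradients. It satisfies all the original assumptions, including both (2) and (3), for every $\sigma$.

**Theorem 2.** *For every $G_*>0$ and every $\eta>0$, there is an instance with convex quadratic $f_i$ on which*

$$
\Delta_T\ge c\min\{LB_0^2,\ G_*B_0/R^2\}.
$$

Take $L=B_0=\sigma=1$, $K=R=n$ and $G_*=n^2$. Then (1) is $O(n^{-1/4})$, while the worst-case error is at least $c$ for every learning rate. So (1) is false.

**Theorem 3.** *For every $0\le G_*\le LB_0$ and every $0<\eta\le1/(LK^2)$, there is an instance on which*

$$
\Delta_T\ge c\Big(\frac{LB_0^2}{R^{4/3}}+\frac{L^{1/2}G_*^{1/2}B_0^{3/2}}R\Big).
$$

This range of $\eta$ includes the published learning rate and ours. Theorem 3 matches both altered terms, and it shows that the published theorem fails even for $G_*=0$. Its instance has convex $f$ but may have nonconvex $f_i$, as the original assumptions permit. The proof is in Appendix A.

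**Preliminaries.** Put $h=\eta K^2$, $k=t-t_0$ and $C_t=\sum_{t_0\le s<t}c_{s,t}$. The weights increase, so $(A_t-A_s)/A_t\ge(t-s)/\alpha_t$. This complements (7) with

$$
\alpha_tc_{s,t}\ge\eta(t-s)\alpha_s. \tag{13}
$$

For $s=t_0+j<t$ we have $\frac{j+1}{k+1}\le\frac{\alpha_s}{\alpha_t}\le1$. Using (7), (13) and the identity $\sum_{j=0}^{n-1}(n-j)(j+1)=n(n+1)(n+2)/6$, we get for $t\le T$

$$
\frac{\eta k(k+1)}6\le C_t\le\eta k(k+1)\le h,\qquad\sum_{s<t}c_{s,t}\le\frac{\eta t(t+2)}3\le\eta T^2. \tag{14}
$$

We will also use a *slow coordinate*. Suppose all machines have the loss $\lambda u^2/2$ in a coordinate $u$, with $u_0=B_0$ and $\lambda\eta T^2\le\frac12$. Then (6), (14) and induction give

$$
B_0/2\le u_t\le B_0\qquad(t\le T). \tag{15}
$$

**Proof of Theorem 2.** Let $\varepsilon=1/1536$, $\zeta=G_*/2$ and $\lambda=\min\{L/2,\ \varepsilon/(\eta T^2)\}$. Start at $(u,y)=(B_0,0)$ with

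$$
f_\pm(u,y)=\frac\lambda2(u^2+y^2)\pm\Big(\frac\lambda2y^2+\zeta y\Big).
$$

Both functions are convex and $L$-smooth, $w^*=0$, and (2) holds, hence also (3). If $\lambda=L/2$, then (15) gives $\Delta_T\ge LB_0^2/16$. So assume $\lambda\eta T^2=\varepsilon$, that is, $\lambda h=\varepsilon/R^2$.

Write the local $y$-coordinates as $y_t\pm\delta_t$, and let $m_t=\lambda(y_t+\delta_t)$. The local $y$-derivatives are $m_t\pm(\zeta+m_t)$, so (6) reads

$$
y_t=-\sum_{s<t}c_{s,t}m_s,\qquad\delta_t=-\sum_{t_0\le s<t}c_{s,t}(\zeta+m_s).
$$

Suppose $|m_s|\le2\lambda h\zeta$ for all $s<t$. Then $|m_s|\le\zeta/2$, and (14) gives

$$
|y_t|\le2\varepsilon h\zeta,\qquad\tfrac12\zeta C_t\le-\delta_t\le\tfrac32h\zeta.
$$

These imply $|m_t|\le2\lambda h\zeta$, so by induction they hold for all $t\le T$. Consequently

$$
y_T\ge\frac{\lambda\zeta}2\sum_{t<T}c_{t,T}C_t-2\varepsilon^2h\zeta.
$$

The reflection $t\mapsto T-1-t$ preserves $(T-t)(t+1)$ and sends $k$ to $K-1-k$. By convexity, the mean of $k(k+1)$ over such a pair is at least $(K^2-1)/4\ge3K^2/16$. With (13) and (14), this gives

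$$
\sum_{t<T}c_{t,T}C_t\ge\frac{\eta^2}{6(T+1)}\sum_{t<T}(T-t)(t+1)\,k(k+1)\ge\frac{\eta T^2h}{192}.
$$

Thus $y_T\ge\varepsilon h\zeta/384-2\varepsilon^2h\zeta=2\varepsilon^2h\zeta$. By (15), $\Delta_T\ge\lambda u_Ty_T\ge\varepsilon^3\zeta B_0/R^2$. ∎

## 5 Conclusion

The corrected guarantee for SLowcal-SGD follows from the two inequalities (11) and (12). It still improves on Minibatch-SGD when $K$ is large and $G_*\ll LB_0$. At $G_*=LB_0$, Theorem 3 rules out a worst-case improvement over $LB_0^2/R$ for all $\eta\le1/(LK^2)$.

We leave two questions open: **(a)** whether convexity of every $f_i$ permits a better rate than (9), given that Theorem 2 excludes (1) even then; and **(b)** whether Theorem 3 extends to larger $G_*$ and larger $\eta$.

## Appendix A: Proof of Theorem 3

We build a region away from the optimum in which the bias of the local steps cancels the slope of $f$.

Rescale so that $L=B_0=1$. Then $h\le1$ and $G_*\le1$. Let $\rho=\max\{R^{-4/3},\,G_*^{1/2}/R\}$, so that

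$$
\rho R\le1,\qquad\rho^2R^2\le\max\{G_*,\sqrt\rho\}.
$$

It suffices to obtain $\Delta_T\ge c\rho$. If $\rho hR^2\le1$, the slow coordinate (15) with $\lambda=\rho/2$ gives $\Delta_T\ge\rho/16$. Assume from now on that $\rho hR^2>1$, so that $\rho/h\le\rho^2R^2$.

**The instance.** Set

$$
\gamma=10^{-6}\rho,\qquad\lambda=\min\Big\{1,\frac1{3h\sqrt R}\Big\},\qquad U=\frac{24\gamma}{\lambda^2h}.
$$

Then

$$
U=24\gamma\max\{1/h,\,9hR\}\le216\cdot10^{-6},\qquad\lambda U=24\gamma\max\{1/h,\,3\sqrt R\}\le72\cdot10^{-6}\max\{G_*,\sqrt\rho\}.
$$

In particular, $8U\le\frac14$ and $(4\lambda U)^2\le G_*^2+\gamma/4$.

Define $f:\mathbb R\to\mathbb R$ by $f(-\frac12)=0$, with $f'(x)$ equal to $x+\frac12$ clipped to $[-\gamma,\gamma]$. It is convex, with $w^*=-\frac12$. On $[-\frac14,\frac14]$ we have $f'=\gamma$ and $f\ge\gamma/8$.

Let $\varphi'$ be the odd function that equals $\lambda x$ on $[0,4U]$, equals $\lambda(8U-x)$ on $[4U,8U]$, and vanishes beyond $8U$. Put $f_\pm=f\pm\varphi$. Since $f'$ and $\varphi'$ vary on disjoint intervals, both $f_\pm$ are 1-smooth. Their derivatives vanish at $w^*$, which gives (2). Condition (3) holds because $f'^2\le2f$ and $\varphi'^2\le G_*^2+2f$ everywhere.

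**The starting point.** On $[-4U,4U]$ we have $f_\pm'(x)=\gamma\pm\lambda x$. First run the algorithm with these affine gradients on all of $\mathbb R$. With local query points $x_t\pm\delta_t$, (6) gives

$$
\delta_t=-\lambda\sum_{t_0\le s<t}c_{s,t}x_s,\qquad g_t=\gamma+\lambda\delta_t=\gamma-\lambda^2\sum_{t_0\le s<t}c_{s,t}x_s. \tag{16}
$$

By (6), (16) and induction, each $x_t$ is an affine function of $x_0$ with slope at least 1. Choose $x_0$ so that $x_T=0$.

**The trajectory stays in the region.** We claim that $|x_t|\le2U$ for all $t\le T$. Otherwise, let $\tau$ be the first violation and let $e\in\{\pm1\}$ be the sign of $x_\tau$. Then $ew_\tau>2U$, because $x_\tau$ is a convex combination of $x_{\tau-1}$ and $w_\tau$, or equals $w_0$ if $\tau=0$. We use two consequences of (14) and (16).

(i) If $ex_s\ge-2U$ for all $s<t$, then $eg_t\le\gamma+2\lambda^2hU\le3\lambda^2hU$. While this holds, $ew$ drops over any part of a round by at most

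$$
K\eta T\cdot3\lambda^2hU=3R(\lambda h)^2U\le U/3.
$$

(ii) If $ex_s\ge U$ at all steps of a round, then $eg_t\le\gamma-\lambda^2U\eta k(k+1)/6$ in that round. This upper bound decreases in $k$, and its mean over $k=0,\dots,K-1$ is

$$
\gamma-\lambda^2U\eta(K^2-1)/18\le\gamma-\lambda^2Uh/24=0.
$$

Since $\alpha_t$ increases, Chebyshev's sum inequality gives $\sum_t\alpha_teg_t\le0$ over the round. So $ew$ ends the round no lower than it began.

We now show by induction that $ex_t>U$ for $\tau\le t\le T$. Suppose this holds from $\tau$ to $t-1$. The steps from $\tau$ to $t-1$ form complete rounds and at most two partial rounds. By (i) and (ii), $ew_t>2U-2U/3>U$. As $x_t$ is a convex combination of $x_{t-1}$ and $w_t$, we get $ex_t>U$. At $t=T$ this contradicts $x_T=0$, which proves the claim.

**Final bound.** By the claim and (16), $|\delta_t|\le2\lambda hU\le2U$. All queries therefore lie in $[-4U,4U]$, and the run with affine gradients is also the run on $f_\pm$. Hence

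$$
\Delta_T=f(0)\ge\gamma/8=10^{-6}\rho/8.
$$

Finally, $|x_0-w^*|\le\frac12+2U\le1$. To make the initial distance exactly 1, append a coordinate $v$ with the common loss $v^2/2$ and a suitable starting value. This preserves all the assumptions and cannot decrease $\Delta_T$. ∎
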